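# On the number of POD basis updates for time-invariant optimal control problems with mixed control-state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear-quadratic optimal control problems for self-adjoint, time-invariant parabolic equations with $m$ time-dependent controls and $m$ mixed control-state constraints are solved by proper orthogonal decomposition (POD) with basis updates. If state and adjoint snapshots are accumulated and the POD expansion is not truncated, the exact optimal control is reached after at most $2m$ updates, for all data and every starting basis. The bound is $m$ for collocated constraints and for pure control constraints, and in the latter class it is attained. For bases of finite rank $\ell$ it is assumed in addition that the data are regular in time and that each constraint switches transversally at a time of its own. Then a number of updates independent of $\ell$ yields the error bound of the unknown optimal POD basis. Near the solution, one update with state snapshots alone yields a fixed power of this bound, hence an error $O(e^{-c\sqrt\ell})$. The constants in the finite-rank results may depend on the Lavrentiev parameter. An example shows that updates which always discard old snapshots can cycle.

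## 1 Introduction

In this paper we study how often a POD basis has to be recomputed when a parabolic optimal control problem is solved by model reduction. If the snapshots belong to the optimal solution, the control error is bounded in terms of the neglected POD eigenvalues [6]. These snapshots are not available. One therefore certifies the suboptimal control a posteriori [14] and, following Afanasiev and Hinze [1], builds a new basis from it. Every update requires full-order solves.

Gubisch and Volkwein [5] apply this strategy to mixed control-state constraints, which arise from the Lavrentiev regularization of state constraints. In their first experiment the basis from a constant control performs poorly. After one update, however, the error decays with the rank $\ell$ as it does for the optimal basis. Their analysis does not cover the update. This raises the question whether a number of updates *independent of the desired accuracy* can be enough.

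Let us recall what is known. Convergence can be enforced by trust regions [2], or the basis can be included in the optimization [8, 9]. The closest result is due to Kartmann and Volkwein [7]. For unconstrained linear-quadratic problems, possibly time-varying and with infinitely many inputs, they prove that updates with untruncated POD bases converge as the number of updates tends to infinity. We are not aware of an earlier bound on this number that does not depend on the accuracy.

We prove such bounds for self-adjoint, time-invariant equations. Let $n\le 2m$ be the dimension of the span of the shape functions of the controls and the constraints. Let $\bar\tau_\ell$ be the rank-$\ell$ POD error of the optimal state and adjoint snapshots.

1. With accumulated, untruncated snapshots the control is exact after $n$ updates. With rank $\ell$, the error after $n$ updates tends to zero as $\ell\to\infty$, uniformly in the starting basis (Theorem 3.1). Nothing is assumed about the active sets.
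2. Suppose that the data are regular in time and that every constraint has a regular switching point (Assumption 1). If the a-posteriori estimator is below a fixed threshold, one update with state snapshots gives an error $O(\bar\tau_\ell^{\,\theta})$ for some $\theta>0$ (Theorem 4.1).
3. Under the same assumption, Algorithm 1 satisfies
$$\|\bar u-u^k\|_U\le C\,\bar\tau_\ell^{\,\min\{1,(k-n)\theta\}}$$
for every starting basis, every rank $\ell$ and every $k>n$ (Theorem 4.2).

The first result rests on two facts. State and adjoint can be joined to a single forward trajectory on $(0,2T)$, and the convolution kernels that describe such trajectories have rank at most $n$ over a field of convolution quotients. Here we use Titchmarsh's theorem [13] as in Mikusiński's calculus [11].

The other two results use the constraints. Each switching point leaves a corner in the suboptimal control, and these corners force one trajectory to reveal the responses to all controls. This is a quantitative form of persistency of excitation; see [15] for that concept and [10] for infinite-dimensional systems.

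The paper is organized as follows. Section 2 contains the problem, its Galerkin approximation and the algorithm. Finite termination is proved in Section 3, and bases of finite rank are treated in Section 4. Section 5 gives examples. Three auxiliary proofs are collected in the Appendix.

## 2 The optimal control problem

In this section we recall the setting of [5], specialized to a time-independent bilinear form and to shape functions in $H$.

### 2.1 Problem formulation

Let $V\hookrightarrow H$ be real, separable Hilbert spaces with dense and compact embedding. Let $a$ be a bounded, symmetric bilinear form on $V$ with
$$a(\varphi,\varphi)\ge\alpha_1\|\varphi\|_V^2-\alpha_2\|\varphi\|_H^2,\qquad\alpha_1>0,$$
and let $A$ be the associated self-adjoint operator in $H$. We fix $\chi=(\chi_i)$ and $\pi=(\pi_i)$ in $H^m$ and set
$$U=L^2(0,T;\mathbb R^m),\qquad(\mathcal Bu)(t)=\sum_{i=1}^mu_i(t)\chi_i,\qquad(\mathcal Iy)_i(t)=\langle\pi_i,y(t)\rangle_H,$$
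$$n=\dim\operatorname{span}\{\chi_1,\dots,\chi_m,\pi_1,\dots,\pi_m\}.$$
Thus $n\le2m$. We have $n\le m$ in the collocated case $\pi=\chi$ and for pure control constraints, where $\pi=0$.

For $f\in L^2(0,T;V')$ and $y_\circ\in H$ we write the solution of $y'+Ay=f+\mathcal Bu$, $y(0)=y_\circ$, as $y=\hat y+\mathcal Su$ with $\mathcal S$ linear. The problem is to minimize
$$\frac{\sigma_Q}2\|y-y_Q\|^2_{L^2(0,T;H)}+\frac{\sigma_\Omega}2\|y(T)-y_\Omega\|_H^2+\frac\sigma2\|u\|_U^2\quad\text{s.t.}\quad u_a\le\varepsilon u+\mathcal Iy\le u_b.\tag{P}$$
Here $\sigma,\varepsilon>0$, the weights $\sigma_Q,\sigma_\Omega\ge0$ are not both zero, $y_Q\in L^2(0,T;H)$, $y_\Omega\in H$, and $u_a\le u_b$ belong to $U$. We put
$$\Theta(y,\varphi)=\sigma_Q\int_0^T\langle y,\varphi\rangle_H\,\mathrm dt+\sigma_\Omega\langle y(T),\varphi(T)\rangle_H,\qquad V_{\mathsf{ad}}=\{v\in U\mid u_a\le v+\mathcal I\hat y\le u_b\}.$$
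Up to a constant, the cost equals $\frac\sigma2\|u\|_U^2+\frac12\Theta(\mathcal Su,\mathcal Su)-\langle g,u\rangle_U$ with a fixed $g\in U$.

Constants $C,c>0$ may depend on the data of (P). They never depend on a subspace, a rank or an iteration index.

### 2.2 The Galerkin approximation

Let $W\subset V$ be a closed subspace and $\mathcal P_W$ the $V$-orthogonal projection onto it. For $h\in L^2(0,T;H)$ and $w_\circ\in W$ the problem
$$\langle w',\psi\rangle_H+a(w,\psi)=\langle h,\psi\rangle_H\quad\forall\psi\in W,\qquad w(0)=w_\circ,$$
has a unique $W$-valued solution. The usual energy estimates [3] give
$$\|w\|_{H^1(0,T;H)}+\|w\|_{C([0,T];V)}\le C\big(\|h\|_{L^2(0,T;H)}+\|w_\circ\|_V\big),\tag{2.1}$$
and the same holds backward in time. Let $\mathcal S_Wu$ be the solution for $h=\mathcal Bu$, $w_\circ=0$. We define
$$\mathcal F_W=\varepsilon+\mathcal I\mathcal S_W,\qquad\langle\mathcal H_Wu,v\rangle_U=\sigma\langle u,v\rangle_U+\Theta(\mathcal S_Wu,\mathcal S_Wv).$$
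The scheme of [5, Section 4.2] leaves $\hat y$ and $g$ unreduced. It reads
$$\min\ \tfrac12\langle\mathcal H_Wu,u\rangle_U-\langle g,u\rangle_U\quad\text{s.t.}\quad\mathcal F_Wu\in V_{\mathsf{ad}}.\tag{P$_W$}$$

The operator $\mathcal I\mathcal S_W$ is a Volterra operator whose kernel is bounded independently of $W$. By the Neumann series, $\|\mathcal F_W^{-1}\|\le C$. Hence (P$_W$) has a unique solution and a unique multiplier. The pair $z_W=(u_W,\lambda_W)\in Z=U\times U$ is characterized by
$$\mathcal H_Wu+\mathcal F_W^\star\lambda=g,\qquad\mathcal F_Wu\in V_{\mathsf{ad}},\qquad\langle\lambda,v-\mathcal F_Wu\rangle_U\le0\quad\forall v\in V_{\mathsf{ad}}.\tag{2.2}$$
For $W=V$ we recover (P). In this case we omit the index and write $\bar z=(\bar u,\bar\lambda)$.

For $z=(u,\lambda)\in Z$ let the $W$-valued function $p_W$ solve
$$-\langle p_W',\psi\rangle_H+a(p_W,\psi)=-\langle\sigma_Q\mathcal S_Wu+\mathcal I^\star\lambda,\psi\rangle_H\quad\forall\psi\in W,\qquad p_W(T)=-\sigma_\Omega(\mathcal S_Wu)(T).$$
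Integration by parts yields
$$\langle\mathcal B^\star p_W,v\rangle_U=-\Theta(\mathcal S_Wu,\mathcal S_Wv)-\langle\lambda,\mathcal I\mathcal S_Wv\rangle_U\qquad\forall v\in U.\tag{2.3}$$
Thus $\mathcal H_Wu+\mathcal F_W^\star\lambda=\sigma u+\varepsilon\lambda-\mathcal B^\star p_W$.

For $W=V$ we split $p=\mathcal A_1u+\mathcal A_2\lambda$. The *snapshots of $z$* are the three trajectories $\mathcal Su$, $\mathcal A_1u$ and $\mathcal A_2\lambda$. No time derivatives are needed. Their distance from $W$,
$$d(z,W)=\Big(\sum_{w\in\{\mathcal Su,\mathcal A_1u,\mathcal A_2\lambda\}}\|(1-\mathcal P_W)w\|^2_{L^2(0,T;V)}\Big)^{1/2},$$
is a seminorm in $z$ bounded by $C\|z\|_Z$.

### 2.3 A-posteriori error analysis

We introduce the model defect and the estimator
$$\mathcal E_Wz=\big((\mathcal H-\mathcal H_W)u+(\mathcal F-\mathcal F_W)^\star\lambda,\ (\mathcal F-\mathcal F_W)u\big),\qquad r(W)=\|\mathcal E_Wz_W\|_Z.$$
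Evaluating $r(W)$ takes one full state solve and one full adjoint solve. The next lemma follows from standard perturbation and duality arguments. Its proof is given in the Appendix.

**Lemma 2.1** *For every closed subspace $W\subset V$ and every $z=(u,\lambda)\in Z$ we have:*

1) $\|\bar z-z_W\|_Z\le Cr(W)$ *and* $r(W)\le C\|\mathcal E_W\bar z\|_Z$;
2) $\|(\mathcal S-\mathcal S_W)u\|_{L^2(0,T;H)}\le C\|(1-\mathcal P_W)\mathcal Su\|_{L^2(0,T;V)}$;
3) $\|\mathcal E_Wz\|_Z\le Cd(z,W)$.

In particular, $\|z_W\|_Z\le C$ and
$$\|\bar z-z_W\|_Z+r(W)\le C\min\{d(z_W,W),\,d(\bar z,W)\}.\tag{2.4}$$

### 2.4 The basis update strategy

The *POD space of rank* $\ell\in\mathbb N\cup\{\infty\}$ of finitely many trajectories $w\in L^2(0,T;V)$ is the closed span of the eigenfunctions of
$$\psi\mapsto\sum_w\int_0^T\langle w,\psi\rangle_V\,w\,\mathrm dt$$
for the $\ell$ largest positive eigenvalues, or for all positive eigenvalues if there are fewer. It minimizes $\sum_w\|(1-\mathcal P_W)w\|^2_{L^2(0,T;V)}$ subject to $\dim W\le\ell$. In contrast to the convergence proofs in [5, 14], we never complete the basis by eigenfunctions with eigenvalue zero.

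Let $\bar W_\ell$ be the rank-$\ell$ POD space of the snapshots of $\bar z$, and put
$$\bar\tau_\ell=d(\bar z,\bar W_\ell).$$
Then $\bar\tau_\ell^2$ is the sum of the neglected eigenvalues. By (2.4), the space $\bar W_\ell$ gives an error $O(\bar\tau_\ell)$. This bound, which is of the type proved in [6], is our benchmark.

**Algorithm 1** (POD basis updates)

**Require:** A rank $\ell$ and any closed subspace $W_0\subset V$, e.g., the POD space of an initial control.

For $k=0,1,2,\dots$:

1. Solve (P$_{W_k}$) and set $z^k=(u^k,\lambda^k)=z_{W_k}$.
2. Compute the snapshots of $z^k$.
3. If $k<n$, let $W_{k+1}$ be the rank-$\ell$ POD space of the snapshots of $z^0,\dots,z^k$. If $k\ge n$, use the snapshots of $z^k$ only.

Thus $u^k$ is the control after $k$ updates. The first $n$ updates accumulate snapshots as in [1]. The later ones replace them as in [5, Algorithm 4].

## 3 Finite termination

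### 3.1 The snapshots as forward trajectories

On $\mathbb C_+=\{\operatorname{Re}\zeta>0\}$ we consider the ramp response
$$K(\zeta)=\int_0^\zeta(\zeta-s)e^{-sA}\,\mathrm ds.$$
By the spectral theorem it is holomorphic with values in the complexification of $\mathcal L(H,V)$. Moreover, $K(0)=K'(0)=0$ and $K''(\zeta)=e^{-\zeta A}$. On bounded subsets of $\mathbb C_+$ we have
$$\|K(\zeta)\|+\|K'(\zeta)\|\le C,\qquad\|K''(\zeta)\|\le C(\operatorname{Re}\zeta)^{-1/2},\qquad\|K'''(\zeta)\|\le C(\operatorname{Re}\zeta)^{-3/2}.\tag{3.1}$$

The operator $\mathcal S$ is a causal convolution, and so is $\mathcal A_2$ after reversing time. The operator $\mathcal A_1$ is not. The following reflection removes this difficulty.

**Lemma 3.1** *Let $y=\mathcal Su$, $p=\mathcal A_1u$, and let $y_1$, $u_1$ be the antiderivatives of $y$, $u$ that vanish at $0$. Define $Y$ on $[0,2T]$ by*
$$Y(t)=2\sigma_\Omega y(t)+\sigma_Qy_1(t),\qquad Y(2T-t)=-2p(t)+\sigma_Qy_1(t),\qquad t\in[0,T].\tag{3.2}$$
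*Then $Y'+AY=\mathcal Bu^\sharp$ on $(0,2T)$ and $Y(0)=0$, where*
$$u^\sharp(t)=2\sigma_\Omega u(t)+\sigma_Qu_1(t),\qquad u^\sharp(2T-t)=\sigma_Qu_1(t),\qquad t\in(0,T).$$
*An element $\varphi\in V$ is $V$-orthogonal to $Y$ on $(0,2T)$ if and only if it is $V$-orthogonal to both $y$ and $p$ on $(0,T)$.*

*Proof* The two definitions agree at $T$ because $p(T)=-\sigma_\Omega y(T)$. Integrating the state equation gives $y+Ay_1=\mathcal Bu_1$, which proves the equation on $(0,T)$. At the time $2T-t$ we find
$$Y'+AY=2(p'-Ap)-\sigma_Qy+\sigma_QAy_1=\sigma_Q(y+Ay_1)=\sigma_Q\mathcal Bu_1.$$

If $\varphi$ is orthogonal to $Y$, then $q=\langle y_1,\varphi\rangle_V$ solves $2\sigma_\Omega q'+\sigma_Qq=0$ with $q(0)=0$. Hence $q=0$, so $\varphi$ is orthogonal to $y$ and, by (3.2), to $p$. The converse is clear. ∎

For $b\in H^m$ we set
$$\kappa(b,W)=\sum_{i=1}^m\int_0^{2T}\|(1-\mathcal P_W)e^{-tA}b_i\|_V\,\mathrm dt.$$
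This quantity controls the reduced model for all inputs at once.

**Lemma 3.2** *For all closed subspaces $W\subset V$ and all $z\in Z$ we have*
$$d(z,W)\le C\big(\kappa(\chi,W)+\kappa(\pi,W)\big)\|z\|_Z,\qquad\|\mathcal E_W\|\le C\kappa(\chi,W)^{1/2}.$$
*For every $\ell\in\mathbb N$ there is a space $W$ with $\dim W\le\ell$ and $\kappa(\chi,W)+\kappa(\pi,W)\le Ce^{-c\sqrt\ell}$. In particular, $\bar\tau_\ell\le Ce^{-c\sqrt\ell}$.*

The proof is in the Appendix. Root-exponential decay of this kind is well known; see [4], for instance.

### 3.2 A rank argument

We use Titchmarsh's convolution theorem [13]: *if $c,q\in L^1(0,T')$ and $c*q=0$ a.e. on $(0,T')$, then $c=0$ a.e. on $(0,t_1)$ and $q=0$ a.e. on $(0,t_2)$ for some $t_1,t_2\ge0$ with $t_1+t_2\ge T'$.*

**Proposition 3.1** *Let $z^0,\dots,z^n\in Z$ be arbitrary, and let $W_0,\dots,W_n\subset V$ be closed subspaces with $d(z^i,W_j)=0$ for $i<j$. Then $d(z^j,W_j)=0$ for at least one $j$.*

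*Proof* Let $\mathfrak A$ be the set of holomorphic functions on $\mathbb C_+$ that are real on $(0,\infty)$ and bounded on bounded sets. It is a commutative ring under the convolution
$$(c*\tilde c)(\zeta)=\zeta\int_0^1c(s\zeta)\,\tilde c((1-s)\zeta)\,\mathrm ds.$$
A nonzero $c\in\mathfrak A$ vanishes on no interval. Titchmarsh's theorem therefore gives, for $q\in L^1(0,T')$,
$$c*q=0\ \text{ on }(0,T')\quad\Longrightarrow\quad q=0\ \text{ on }(0,T').\tag{3.3}$$
In particular, $\mathfrak A$ has no zero divisors and possesses a field of fractions.

Let $b_1,\dots,b_n$ be a basis of the span of all $\chi_i$ and $\pi_i$. We call $Y$ a *response* with input $w\in L^2(0,T';\mathbb R^n)$ if $Y'+AY=\sum_\nu w_\nu b_\nu$ on $(0,T')$ and $Y(0)=0$. To each $z\in Z$ belong two responses: the function (3.2), with $T'=2T$, and $(\mathcal A_2\lambda)(T-\cdot)$, with $T'=T$. By Lemma 3.1, an element of $V$ is orthogonal to both if and only if it is orthogonal to the snapshots of $z$.

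Suppose that $d(z^j,W_j)>0$ for all $j$. Choose $\varphi_j\perp W_j$ not orthogonal to the snapshots of $z^j$, and put
$$G_j=\big(\langle K(\cdot)b_\nu,\varphi_j\rangle_V\big)_{\nu=1}^n\in\mathfrak A^n.$$
For a response $Y$ with input $w$, the function $G_j*w=\sum_\nu G_{j\nu}*w_\nu$ is the second antiderivative of $\langle Y,\varphi_j\rangle_V$.

The $n+1$ vectors $G_j$ are linearly dependent over the field of fractions. Clearing denominators gives
$$\sum_{i=0}^nc_i*G_i=0$$
with $c_i\in\mathfrak A$ not all zero. Let $j$ be the smallest index with $c_j\ne0$, and let $w$ be the input of either response of $z^j$.

For $i>j$ the snapshots of $z^j$ lie in $W_i$, so $G_i*w=0$ on $(0,T')$. Hence $c_j*(G_j*w)=0$, and (3.3) gives $G_j*w=0$. Thus $\varphi_j$ is orthogonal to both responses of $z^j$, a contradiction. ∎

**Theorem 3.1 (Finite termination)** *There is a nondecreasing function $\omega$ with $\lim_{\tau\to0}\omega(\tau)=\omega(0)=0$ and the following property. If closed subspaces $W_0,\dots,W_n\subset V$ satisfy*
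$$d(z_{W_i},W_j)\le\tau\qquad\text{for }0\le i<j\le n,\tag{3.4}$$
*then $\|\bar z-z_{W_n}\|_Z+r(W_n)\le\omega(\tau)$. For Algorithm 1 this implies:*

1) *If $\ell=\infty$, then $u^k=\bar u$ for all $k\ge n$.*
2) *For finite ranks, $\|\bar u-u^n\|_U\to0$ as $\ell\to\infty$, uniformly in $W_0$.*

*Proof* Let $\omega_0(\tau)$ be the supremum of $\min_jd(z_{W_j},W_j)$ over all families with (3.4). This function is nondecreasing. We claim that it tends to zero as $\tau\to0$.

Otherwise there are $\eta>0$, numbers $\tau_\nu\to0$ and corresponding families $(W_j^\nu)$ with $d(z_{W_j^\nu},W_j^\nu)\ge\eta$ for all $j$. Along a subsequence, $z_{W_j^\nu}\rightharpoonup z^j$ in $Z$, and $1-\mathcal P_{W_j^\nu}$ converges in the weak operator topology to a self-adjoint operator $Q_j\ge0$ on $V$.

The snapshots are bounded in $H^1(0,T;H)\cap L^2(0,T;D(A))$. By the Aubin–Lions lemma they converge strongly in $L^2(0,T;V)$. Dominated convergence yields
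$$d(z_{W_i^\nu},W_j^\nu)^2\to\sum_w\int_0^T\langle Q_jw,w\rangle_V\,\mathrm dt,$$
where $w$ runs through the snapshots of $z^i$. Hence $d(z^i,\ker Q_j)=0$ for $i<j$, whereas $d(z^j,\ker Q_j)>0$ for all $j$. This contradicts Proposition 3.1.

Now let (3.4) hold. By (2.4), some $j\le n$ satisfies $\|\bar z-z_{W_j}\|_Z+r(W_j)\le C\omega_0(\tau)$. If $j<n$, then
$$d(\bar z,W_n)\le\tau+C\|\bar z-z_{W_j}\|_Z,$$
and we apply (2.4) once more. So $\omega(\tau)=C(\tau+\omega_0(\tau))$ has the stated property.

For $\ell=\infty$, Algorithm 1 satisfies (3.4) with $\tau=0$. Thus $z^n=\bar z$, and (2.4) gives $z^k=\bar z$ for $k>n$ by induction. For finite $\ell$, Lemma 3.2 and the optimality of POD give (3.4) with $\tau=Ce^{-c\sqrt\ell}$. ∎

**Remark 3.1** The number $n$ does not depend on $\varepsilon$, $\sigma$, the targets or the bounds. The proof applies to every nonempty closed convex set $V_{\mathsf{ad}}$. For $\ell=\infty$ the spaces $W_k$ may be infinite-dimensional, and the theorem gives no rate for finite $\ell$. Rates are the subject of the next section. ◊

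## 4 Error analysis for POD bases of finite rank

### 4.1 Switching points

With $p_W$ evaluated at $z_W$, we define the switching function
$$\xi_W=\frac\varepsilon\sigma(g+\mathcal B^\star p_W)+\mathcal I(\hat y+\mathcal S_Wu_W)=\mathcal F_Wu_W+\mathcal I\hat y+\frac{\varepsilon^2}\sigma\lambda_W.\tag{4.1}$$
It determines the active sets in [5, (2.10) and (4.4)]. The variational inequality in (2.2) says that $\mathcal F_Wu_W+\mathcal I\hat y$ is the pointwise projection of $\xi_W$ onto $[u_a,u_b]$. Therefore
$$\lambda_W=\frac\sigma{\varepsilon^2}\big((\xi_W-u_b)_+-(u_a-\xi_W)_+\big),\qquad u_W=\frac1\sigma\big(g+\mathcal B^\star p_W-\varepsilon\lambda_W\big).\tag{4.2}$$
We write $\bar\xi=\xi_V$.

**Assumption 1** *The functions $u_a$, $u_b$, $g$ and $\mathcal I\hat y$ belong to $H^2_{\rm loc}(0,T;\mathbb R^m)$. For every $i\in\{1,\dots,m\}$ there is a time $\bar t_i\in(0,T)$ at which exactly one of the $2m$ functions $\bar\xi_j-u_{bj}$, $u_{aj}-\bar\xi_j$ vanishes. This function has index $j=i$ and a nonzero derivative at $\bar t_i$.*

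The regularity holds, for instance, if $f$ and $y_Q$ are smooth in time with values in $H$. The second condition concerns one point per constraint. Elsewhere the active sets are arbitrary.

Let $\Lambda\ge1$, and let $\mathbf e_i$ be the unit vectors of $\mathbb R^m$. We say that $v\in U$ has *$\Lambda$-corners* if $\|v\|_U\le\Lambda$ and, for every $i$, there is an interval $I_i=(t_i-1/\Lambda,t_i+1/\Lambda)\subset(0,T)$ on which
$$v(t)=\gamma_i(t-t_i)_+\mathbf e_i+\tilde v_i(t),\qquad|\gamma_i|\ge1/\Lambda,\qquad\|\tilde v_i\|_{H^2(I_i;\mathbb R^m)}\le\Lambda.\tag{4.3}$$
These conditions also bound $|\gamma_i|$ from above in terms of $\Lambda$.

**Lemma 4.1** *Let Assumption 1 hold. There are $\rho>0$ and $\Lambda\ge1$ such that $u_W$ and $\lambda_W(T-\cdot)$ have $\Lambda$-corners whenever $r(W)\le\rho$.*

The proof is given in the Appendix.

### 4.2 Recovery of all responses from one trajectory

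The following estimate is the main step. Away from its corners the input is only required to be square integrable.

**Proposition 4.1** *Let $b\in H^m$ and $\Lambda\ge1$. There are $C>0$ and $\theta_0\in(0,1]$, depending also on $b$ and $\Lambda$, with the following property. If $v$ has $\Lambda$-corners and $y'+Ay=\sum_iv_ib_i$, $y(0)=0$, then*
$$\kappa(b,W)\le C\,\|(1-\mathcal P_W)y\|_{L^2(0,T;V)}^{\theta_0}$$
*for every closed subspace $W\subset V$.*

*Proof* Since $\kappa(b,W)\le C$, it suffices to prove $\kappa(b,W)\le C\tau^{\theta_0}$ whenever $\|(1-\mathcal P_W)y\|_{L^2(0,T;V)}\le\tau$ with $0<\tau\le1$. Fix $\varphi\perp W$ with $\|\varphi\|_V=1$, and set
$$q=\langle y,\varphi\rangle_V,\qquad G_i=\langle K(\cdot)b_i,\varphi\rangle_V,\qquad G=(G_i)_{i=1}^m.$$
We extend $G$ by zero to the negative real axis. Then $\|q\|_{L^2(0,T)}\le\tau$ and $q(t)=\int_0^tG''(t-s)\cdot v(s)\,\mathrm ds$.

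*Step 1: the trajectory near a corner.* Let $\delta=1/(8m\Lambda^4)$ and $t_i^\pm=t_i\pm\delta$. With $|\cdot|_1$ denoting the $\ell^1$-norm on $\mathbb R^m$, we have
$$\int_{t_i^-}^{t_i^+}|\tilde v_i''|_1\,\mathrm ds\le\sqrt{2\delta m}\,\Lambda=\frac1{2\Lambda}.\tag{4.4}$$
For $|t-t_i|<\delta$, two integrations by parts give
$$q(t)=\gamma_iG_i(t-t_i)+\int_{t_i^-}^{t_i^+}G(t-s)\cdot\tilde v_i''(s)\,\mathrm ds+R_i(t),\tag{4.5}$$
where
$$R_i(t)=\int_0^{t_i^-}G''(t-s)\cdot v(s)\,\mathrm ds+G'(t-t_i^-)\cdot\tilde v_i(t_i^-)+G(t-t_i^-)\cdot\tilde v_i'(t_i^-).$$
By (3.1), $R_i$ is holomorphic and bounded by $C$ in the disc $|\zeta-t_i|\le\delta/2$. Hence $q$ is Lipschitz on $[t_i-\delta/4,t_i+\delta/4]$ with constant $C$. Together with the $L^2$-bound this gives $|q|\le C\tau^{2/3}$ on that interval.

*Step 2: removal of the holomorphic part.* Let $\beta=\delta/128$, $N\in\mathbb N$ and $h=\beta/N$. We use the backward difference of order $N$,
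$$(\Delta R)(t)=\sum_{j=0}^N(-1)^j\binom NjR(t-jh).$$
If $R$ is holomorphic and bounded by $C$ in the $\delta/16$-neighbourhood of $[t-\beta,t]$, Cauchy's estimate yields
$$|\Delta R(t)|\le h^N\max_{[t-\beta,t]}|R^{(N)}|\le Ch^NN!\,(16/\delta)^N\le C8^{-N}.\tag{4.6}$$
This applies to $R_i$ for $t\in[t_i,t_i+\delta/4]$ and to $G_i$ for $t\in[\delta/4,2\delta]$.

Put $M=\max_i\max_{[0,2\delta]}|\Delta G_i|$, and note that $\Delta G=0$ on the negative axis. Apply $\Delta$ to (4.5) at $t=t_i+s$ with $0\le s\le\delta/4$. From (4.4), (4.6) and $|\gamma_i|\ge1/\Lambda$ we obtain
$$|\Delta G_i(s)|\le C\big(2^N\tau^{2/3}+8^{-N}\big)+\tfrac12M.$$
For $\delta/4\le s\le2\delta$ the same bound follows directly from (4.6). Taking the maximum over $s$ and over all $i$ gives
$$M\le C\big(2^N\tau^{2/3}+8^{-N}\big),$$
with $C$ independent of $N$.

*Step 3: inversion of the difference operator.* Since $G$ vanishes on the negative axis,
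$$G_i(s)=\sum_{j\ge0}\binom{N+j-1}{j}\Delta G_i(s-jh).$$
For $0\le s\le\beta$ only indices $j\le N$ contribute. Their coefficients sum to $\binom{2N}N\le4^N$. Therefore
$$\max_{[0,\beta]}|G_i|\le C\big(8^N\tau^{2/3}+2^{-N}\big).$$
Choosing $N$ with $16^{N-1}\le\tau^{-2/3}<16^N$, we get $|G_i|\le C\tau^{1/6}$ on $[0,\beta]$.

*Step 4: propagation in time.* The function $G_i$ is holomorphic and bounded by $C$ in the half-disc $\{\zeta\in\mathbb C_+:|\zeta|<3T\}$. Remove the slit $(0,\beta]$ from this domain, and let $\mu(\zeta)$ be the harmonic measure of the slit. The two-constants theorem [12, Section 4.3] gives $|G_i(\zeta)|\le C\tau^{\mu(\zeta)/6}$.

The function $\mu$ has a positive lower bound on $(\beta,2T]$. Taking the supremum over $\varphi$, we find $\theta_1\in(0,1]$ with
$$\|(1-\mathcal P_W)K(t)b_i\|_V\le C\tau^{\theta_1}\qquad\text{for }0\le t\le2T.$$

*Step 5: differentiation.* Let $k_i(t)=(1-\mathcal P_W)K''(t)b_i$ and $0<\eta\le T/2$. For $3\eta\le t\le2T$, comparison with the second backward difference quotient of step $\eta$ and (3.1) give
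$$\|k_i(t)\|_V\le C\tau^{\theta_1}\eta^{-2}+C\eta t^{-3/2}.$$
For $t<3\eta$ we use $\|k_i(t)\|_V\le Ct^{-1/2}$. Integration yields
$$\kappa(b,W)\le C\big(\tau^{\theta_1}\eta^{-2}+\eta^{1/2}\big).$$
The choice $\eta=\frac T2\tau^{2\theta_1/5}$ proves the claim with $\theta_0=\theta_1/5$. ∎

### 4.3 Convergence after a fixed number of updates

Let Assumption 1 hold, and take $\rho$ and $\Lambda$ from Lemma 4.1. We apply Proposition 4.1 to $(b,v)=(\chi,u_W)$ and to $(b,v)=(-\pi,\lambda_W(T-\cdot))$, with a common exponent $\theta_0$. Together with Lemma 3.2 this shows that, whenever $r(W)\le\rho$,
$$\|\mathcal E_{W'}\|\le C\|(1-\mathcal P_{W'})\mathcal Su_W\|_{L^2(0,T;V)}^{\theta_0/2},\tag{4.7}$$
$$d(z,W')\le C\,d(z_W,W')^{\theta_0}\|z\|_Z\tag{4.8}$$
for all closed subspaces $W'\subset V$ and all $z\in Z$. Since $r(V)=0$, we may take $W=V$ and $W'=\bar W_\ell$. This gives
$$d(z,\bar W_\ell)\le C\bar\tau_\ell^{\,\theta_0}\|z\|_Z\qquad\forall z\in Z.\tag{4.9}$$
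We set $\theta=\theta_0^2/2$.

**Theorem 4.1 (One update near the solution)** *Let Assumption 1 hold, and let $r(W)\le\rho$. For $\ell\in\mathbb N$ let $W^+$ be the rank-$\ell$ POD space of the single trajectory $\mathcal Su_W$. Then*
$$\|\bar u-u_{W^+}\|_U+r(W^+)\le C\bar\tau_\ell^{\,\theta}\le Ce^{-c\sqrt\ell}.$$

*Proof* The optimality of POD and (4.9) give
$$\|(1-\mathcal P_{W^+})\mathcal Su_W\|_{L^2(0,T;V)}\le d(z_W,\bar W_\ell)\le C\bar\tau_\ell^{\,\theta_0}.$$
By (4.7), $\|\mathcal E_{W^+}\|\le C\bar\tau_\ell^{\,\theta}$. The claim follows from part 1) of Lemma 2.1 and from Lemma 3.2. ∎

The threshold $\rho$ does not depend on $\ell$. A fixed coarse solution therefore generates arbitrarily accurate models in one step. For large $\ell$ we have $r(W^+)\le\rho$ again, so all further updates of this kind obey the same bound.

**Theorem 4.2 (Global convergence)** *Let Assumption 1 hold. For every $\ell\in\mathbb N$, every starting space $W_0$ and every $k>n$, Algorithm 1 satisfies*
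$$\|\bar u-u^k\|_U+\|\bar\lambda-\lambda^k\|_U\le C\,\bar\tau_\ell^{\,\min\{1,(k-n)\theta\}}.$$
*In particular, the error is $O(e^{-c\sqrt\ell})$ after $n+1$ updates and $O(\bar\tau_\ell)$ after $n+\lceil1/\theta\rceil$ updates.*

*Proof* Write $\bar\tau=\bar\tau_\ell$ and $e_k=\|\bar z-z^k\|_Z$. By (2.4), $e_k\le C_0$ for a constant $C_0$. It therefore suffices to consider $\bar\tau\le\tau_0$, where $\tau_0\in(0,1]$ is chosen below independently of $\ell$ and $W_0$.

For $j\le n$ the optimality of POD and (4.9) give
$$\sum_{i<j}d(z^i,W_j)^2\le\sum_{i<j}d(z^i,\bar W_\ell)^2\le C\bar\tau^{2\theta_0}.$$
By Theorem 3.1, $r(W_n)\le\omega(C\tau_0^{\theta_0})\le\rho$ if $\tau_0$ is small.

Suppose that $k\ge n$ and $r(W_k)\le\rho$. Again by optimality and (4.9),
$$d(z^k,W_{k+1})\le d(z^k,\bar W_\ell)\le\bar\tau+C\bar\tau^{\theta_0}e_k\le C\bar\tau^{\theta_0}.$$
Hence (4.8) yields $d(\bar z-z^k,W_{k+1})\le C\bar\tau^{\theta_0^2}e_k$. From (2.4) we infer
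$$e_{k+1}+r(W_{k+1})\le C\big(d(z^k,W_{k+1})+d(\bar z-z^k,W_{k+1})\big)\le C_1\big(\bar\tau+\bar\tau^\theta e_k\big).$$

We decrease $\tau_0$ so that $C_1(\tau_0+\tau_0^\theta C_0)\le\rho$ and $C_1\tau_0^\theta\le1/2$. By induction the last estimate then holds for all $k\ge n$, and
$$e_k\le2C_1\bar\tau+C_0(C_1\bar\tau^\theta)^{k-n}.$$
Since $C_1\bar\tau^\theta\le1$, the exponent $k-n$ may be replaced by $\min\{k-n,\lceil1/\theta\rceil\}$. This proves the claim with a constant independent of $k$. ∎

**Remark 4.1**

1) Algorithm 4 of [5] uses the trajectory $\hat y+\mathcal Su_W$. If $f$ is a polynomial in $t$ with coefficients in $H$, as in the experiments there, then $\hat y$ is holomorphic on $\mathbb C_+$ with values in $V$. It can be included in the term $R_i$ of (4.5). Hence (4.7) also holds with $\hat y+\mathcal Su_W$ in place of $\mathcal Su_W$.

2) The numbers $C$, $c$, $\rho$ and $\theta$ depend on the problem, including $\varepsilon$ and $m$. We claim no uniformity as $\varepsilon\to0$, and we have not verified Assumption 1 for the experiments in [5]. We do not know whether Theorem 4.2 remains true if some constraints never switch. ◊

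## 5 Examples

The first two examples show that the bound $n$ is attained and that the accumulation of snapshots cannot be omitted from Theorem 3.1. In both, $H=L^2(\Omega)$, $V=H_0^1(\Omega)$, $A$ is the negative Dirichlet Laplacian, $f=0$, $y_\circ=0$, $\mathcal I=0$, $\varepsilon=\sigma_\Omega=1$ and $\sigma_Q=0$. The third example shows that Assumption 1 is compatible with arbitrary linearly independent control shape functions.

**Example 5.1** (*$m$ updates can be necessary*) Let $\Omega=(0,\pi)$, $\psi_j=\sqrt{2/\pi}\,\sin jx$ and $E_j=\operatorname{span}\{\psi_1,\dots,\psi_j\}$. Choose $\chi_j=\psi_j+\psi_{j+1}$ for $1\le j\le m$, $y_\Omega=\psi_1$ and $\sigma=1$. Then $n=m$.

The unconstrained solutions of (P$_W$) are bounded in $L^\infty$ uniformly in $W$. We take constant bounds so wide that they are never active. Then
$$u_W=\mathcal B^\star\big(e^{-(T-\cdot)}\psi_1+p_W\big).$$

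Start with $W_0=\{0\}$, the POD space of the zero control. If $W_k\subset E_{k+1}$, then $u^k_j=0$ for $j>k+1$, so the snapshots of $z^k$ lie in $E_{k+2}$. By induction, $W_k\subset E_m$ for all $k<m$. The eigenvalues of $a$ on such a space are at most $m^2$. Hence each component of $u^k$ is a linear combination of functions $e^{-\nu(T-t)}$ with $\nu\le m^2$.

On the other hand, $\bar u=\mathcal B^\star e^{-(T-\cdot)A}\eta$, where $\eta=\sum_{j\le m+1}\eta_j\psi_j$ solves
$$(1+\Gamma)\eta=\psi_1,\qquad\Gamma=\int_0^Te^{-tA}\mathcal B\mathcal B^\star e^{-tA}\,\mathrm dt.$$
On $E_{m+1}$ the matrix of $\Gamma$ is tridiagonal with positive off-diagonal entries. If $\eta_{m+1}$ were zero, the rows $m+1,\dots,2$ would successively force $\eta=0$. Thus $\bar u_m$ contains $e^{-(m+1)^2(T-t)}$ with a nonzero coefficient. Consequently, $u^k\ne\bar u$ for all $k<m$, whatever the rank. ◊

**Example 5.2** (*Updates without memory can cycle*) Let $\Omega=(0,\pi)^2$. In the two-dimensional eigenspace for the eigenvalue $5$, choose $\chi_1,\chi_2$ of unit norm in $H$ with $\langle\chi_1,\chi_2\rangle_H=1/2$. Put $h(t)=e^{-5(T-t)}$, $\gamma=\|h\|^2_{L^2(0,T)}$ and
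$$y_\Omega=\tfrac23(\chi_1+\chi_2),\qquad\sigma=\gamma/12,\qquad u_{ai}=0,\qquad u_{bi}=4/\gamma.$$
Then $g=(h,h)$. For $W=\operatorname{span}\{\chi_1\}$ we have $(\mathcal S_Wu)(T)=s\chi_1$ with $s=\langle u_1+u_2/2,h\rangle_{L^2(0,T)}$. The optimality conditions say that $u$ is the projection of
$$\sigma^{-1}\big((1-s)h,\ (1-s/2)h\big)$$
onto the bounds. They are satisfied by $u=(0,3h/\gamma)$, for which $s=3/2$.

The snapshots of this solution span $\operatorname{span}\{\chi_2\}$. By symmetry, that space produces the control $(3h/\gamma,0)$, whose snapshots span $\operatorname{span}\{\chi_1\}$ again. Neither control is optimal, because $\bar u_1=\bar u_2$ by uniqueness.

Thus, with POD spaces as in Section 2.4, Algorithm 4 of [5] started from the control $(1,0)$ cycles for every rank, although every snapshot is represented exactly. Adding the snapshots $\mathcal A_1u$ and $\mathcal A_2\lambda$ does not change this. ◊

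**Example 5.3** (*Problems satisfying Assumption 1*) Let the $\chi_i$ be linearly independent, $\sigma_Q,\sigma_\Omega>0$ and $\hat y=0$, and let $u_a<u_b$ be constant. Take any smooth $\xi:[0,T]\to\mathbb R^m$ with switching points as in Assumption 1. Define $\lambda$ by the first formula in (4.2), and put
$$u=\mathcal F^{-1}(\xi-\varepsilon^2\lambda/\sigma),\qquad g=\mathcal Hu+\mathcal F^\star\lambda.$$
Then $(u,\lambda)$ solves (2.2) for $W=V$, with switching function $\xi$. Moreover, $g\in H^1\cap H^2_{\rm loc}$ by (4.1) and the cut-off argument in the proof of Lemma 4.1.

To realize this $g$ by targets, choose $\varphi_i\in D(A)$ with $\langle\varphi_i,\chi_j\rangle_H=\delta_{ij}$. With $\hat p=\sum_ig_i\varphi_i$, set $y_Q=(A\hat p-\hat p')/\sigma_Q$ and $y_\Omega=\hat p(T)/\sigma_\Omega$. ◊

## Appendix

### Proof of Lemma 2.1

1) Write $(\delta u,\delta\lambda)=\bar z-z_W$. Let $(\tilde{\mathcal H},\tilde{\mathcal F},e)$ be either $(\mathcal H,\mathcal F,\mathcal E_Wz_W)$ or $(\mathcal H_W,\mathcal F_W,\mathcal E_W\bar z)$, with $e=(e_1,e_2)$. In both cases the systems (2.2) for $V$ and $W$ give
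$$\tilde{\mathcal H}\delta u+\tilde{\mathcal F}^\star\delta\lambda=-e_1,\qquad\langle\delta\lambda,\tilde{\mathcal F}\delta u+e_2\rangle_U=\langle\delta\lambda,\mathcal F\bar u-\mathcal F_Wu_W\rangle_U\ge0.$$
Hence $\|\delta\lambda\|_U\le C(\|e_1\|_U+\|\delta u\|_U)$ and
$$\sigma\|\delta u\|_U^2\le-\langle e_1,\delta u\rangle_U+\langle\delta\lambda,e_2\rangle_U.$$
Young's inequality yields $\|\bar z-z_W\|_Z\le C\|e\|_Z$. The first choice proves the first claim. The second choice and $\|\mathcal E_W\|\le C$ give
$$r(W)\le\|\mathcal E_W\bar z\|_Z+C\|\bar z-z_W\|_Z\le C\|\mathcal E_W\bar z\|_Z.$$

2) Let $e=(\mathcal S-\mathcal S_W)u$ and $\varrho=(1-\mathcal P_W)\mathcal Su$. Then $e(0)=0$, the function $e-\varrho$ is $W$-valued, and $\langle e',\psi\rangle_H+a(e,\psi)=0$ for $\psi\in W$.

Given $h\in L^2(0,T;H)$ and $\varphi_T\in W$, let $\varphi$ be the backward Galerkin solution in $W$ with source $h$ and terminal value $\varphi_T$. We test the equation for $e$ with $\varphi$ and the equation for $\varphi$ with $e-\varrho$. This gives
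$$\langle e(T),\varphi_T\rangle_H+\int_0^T\langle e,h\rangle_H\,\mathrm dt=\int_0^T\big(\langle\varrho,h+\varphi'\rangle_H-a(\varrho,\varphi)\big)\,\mathrm dt.\tag{A.1}$$
By (2.1), the right-hand side is bounded in modulus by
$$C\|\varrho\|_{L^2(0,T;V)}\big(\|h\|_{L^2(0,T;H)}+\|\varphi_T\|_V\big).$$
Choose $h=e$ and $\varphi_T=0$.

3) We have $\mathcal E_Wz=(-\mathcal B^\star(p-p_W),\mathcal Ie)$. The second component is bounded by part 2). For the first, let $v\in U$, $w=\mathcal S_Wv$ and $\varrho_p=(1-\mathcal P_W)p$. We test the equation for $w$ with $p-\varrho_p$ and the equation for $p$ with $w$, and subtract (2.3):
$$\langle\mathcal B^\star(p-p_W),v\rangle_U=\int_0^T\big(\langle\mathcal Bv-w',\varrho_p\rangle_H-a(w,\varrho_p)\big)\,\mathrm dt-\Theta(e,w).$$
The term $\Theta(e,w)$ is the left-hand side of (A.1) for $h=\sigma_Qw$ and $\varphi_T=\sigma_\Omega w(T)$. By (2.1), the whole expression is at most $Cd(z,W)\|v\|_U$. ∎

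### Proof of Lemma 3.2

By Young's convolution inequality, the $L^2$-distances in $V$ of $\mathcal Su$ and of the function $Y$ in (3.2) from $W$ are at most $C\kappa(\chi,W)\|u\|_U$. By (3.2), the same then holds for $\mathcal A_1u$. The distance of $\mathcal A_2\lambda$ is at most $C\kappa(\pi,W)\|\lambda\|_U$. This proves the first estimate.

For $e=(\mathcal S-\mathcal S_W)u$, Lemma 2.1 gives $\|e\|_{L^2(0,T;H)}\le C\kappa(\chi,W)\|u\|_U$. By (2.1),
$$\|e(T)\|_H^2=2\int_0^T\langle e',e\rangle_H\,\mathrm dt\le C\kappa(\chi,W)\|u\|_U^2.$$
Since $\kappa(\chi,W)\le C$, we obtain $\|\mathcal H-\mathcal H_W\|+\|\mathcal F-\mathcal F_W\|\le C\kappa(\chi,W)^{1/2}$. This is the second estimate.

Finally, let $b$ be one of the $2m$ shape functions and $N\in\mathbb N$. On $[2^{-j}T,2^{1-j}T]$, $0\le j<N$, approximate $e^{-tA}b$ by its Taylor polynomial of degree $N-1$ at the midpoint $s_j$. Cauchy's estimate on the circle of radius $2s_j/3$ and (3.1) bound the error in $V$ by $C2^{-N}s_j^{-1/2}$. The remaining interval $(0,2^{1-N}T)$ contributes at most $C2^{-N/2}$ to $\kappa$.

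The Taylor coefficients thus span a space $W$ with $\dim W\le2mN^2$ and $\kappa(\chi,W)+\kappa(\pi,W)\le C2^{-N/2}$. Take $N=\lfloor\sqrt{\ell/(2m)}\rfloor$, or $W=\{0\}$ if $\ell<2m$. ∎

### Proof of Lemma 4.1

All bounds below are uniform in $W$. By (2.1), the functions $y_W=\mathcal S_Wu_W$ and $p_W$ are bounded in $H^1(0,T;H)$. By (4.1) and (4.2), $\xi_W$, $\lambda_W$ and $u_W$ are bounded in $H^1$ on compact subintervals of $(0,T)$.

Let $\phi\in C_c^\infty(0,T)$. Then $\phi y_W$ solves the Galerkin equation with zero initial value and source $\phi\mathcal Bu_W+\phi'y_W$. This source is bounded in $H^1_0(0,T;H)$. Since $a$ does not depend on time, $(\phi y_W)'$ solves the same equation with the differentiated source. By (2.1), $\phi y_W$ is bounded in $H^2(0,T;H)$. The same argument applies backward in time to $\phi p_W$. Hence $\mathcal B^\star p_W$ and $\xi_W$ are bounded in $H^2$ on compact subintervals.

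The second formula in (4.1) and Lemma 2.1 give $\|\xi_W-\bar\xi\|_U\le Cr(W)$. By interpolation, on each compact interval $J\subset(0,T)$,
$$\|\xi_W-\bar\xi\|_{C^1(J)}\le C_J\,r(W)^{1/4}.$$
Assumption 1 now yields $\rho,\delta,\gamma>0$ with the following property. If $r(W)\le\rho$, then exactly one of the $2m$ functions $\xi_{W,j}-u_{bj}$, $u_{aj}-\xi_{W,j}$ has a zero in $[\bar t_i-2\delta,\bar t_i+2\delta]\subset(0,T)$. This function, say $w$, has index $j=i$. Its zero $t_i$ is unique, $|t_i-\bar t_i|\le\delta$, and $|w'(t_i)|\ge\gamma$.

On $(t_i-\delta,t_i+\delta)$ the function $w_+-|w'(t_i)|(t-t_i)_+$ has second derivative $w''1_{\{w>0\}}$, so it is bounded in $H^2$. The positive parts of the other $2m-1$ functions are bounded in $H^2$ there because these functions do not change sign. By (4.2), both $\lambda_W$ and $u_W$ have the form (4.3) for a sufficiently large $\Lambda$ independent of $W$. Time reversal preserves this form, after enlarging $\Lambda$, since $(-t)_+=t_+-t$. ∎
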